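# Sup-Norm Error of Ridge Regression under Proportional Asymptotics: Universality, Sharp Moment Conditions and the Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the distribution of the $\ell_\infty$ error of ridge regression when the dimension is proportional to the sample size. Liu, Mukherjee, Mukherjee and Wang found the first-order limit of this error. Their weak-signal theorem requires isotropic Gaussian data, a two-level signal and a positive penalty. We remove these restrictions by proving a Gaussian approximation over all hyperrectangles. It holds for every well-conditioned covariance, for every signal of bounded norm, and down to the ridgeless limit. The design needs $s>4$ moments and the noise $t>2$ moments, with $1/s+1/t<1/2$, and we show that this boundary is sharp. The approximation locates the error to within $O_P(n^{-1/2})$ and gives Gumbel limits and asymptotically exact simultaneous confidence intervals. We also find the exact minimax constant for $\ell_\infty$ loss over Euclidean balls.

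## 1 Introduction

Consider the linear model
$$Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_i\in\mathbb R^p$ and $p/n\to\gamma\in(0,\infty)$. A dense vector $\beta_0$ cannot be recovered in Euclidean norm in this regime. When the covariance is known, however, all its coordinates can be estimated simultaneously at the rate $r_n=\sqrt{2\log p/n}$.

Liu, Mukherjee, Mukherjee and Wang [14] computed sharp constants at this scale. Suppose that $p^{\rho+o(1)}$ coordinates have magnitude $(a+o(1))r_n$ and that the rest are $o(r_n)$. For isotropic Gaussian data and fixed $\lambda>0$, their Theorem 3.3 states that the ridge estimator satisfies
$$\|\widehat\beta_\lambda-\beta_0\|_\infty/r_n\xrightarrow{p}\max\{\lambda m_\gamma(-\lambda)a+\tau_\lambda\sqrt\rho,\ \tau_\lambda\}.\tag{1.1}$$
Here $m_\gamma$ is the Marchenko–Pastur Stieltjes transform and $\tau_\lambda$ is explicit. For fixed signals, their extensions to correlated or sub-Gaussian designs concern the case where the bias dominates. They leave open non-Gaussian and correlated designs for weak signals, and they note that no sharp minimax theory is available.

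Related work addresses other scales or other targets. Han and Xu [10] describe Lipschitz functionals of ridge estimators under sub-Gaussian designs and obtain $\ell_q$ risks for $q<\infty$. Their approximation error is polynomially larger than $r_n$. Bellec and Zhang [2] prove asymptotic normality of single debiased contrasts under Gaussian designs. Lu [15] treats a single contrast with unknown covariance, assuming moments of all orders. Yan, Li and Liu [19] couple a normalized ridge estimator with a Gaussian vector under a rotationally invariant Gaussian model. Dicker [7] found the minimax constant for $\ell_2$ loss.

Our contributions are as follows.

1. We approximate the joint law of all $p$ coordinates by an explicit Gaussian law, without Gaussian or sub-Gaussian assumptions (Theorem 3.1). One statement covers ridge, least squares, minimum-norm interpolation and the method of moments.
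2. We derive a formula for the $\ell_\infty$ error that is valid for strong and weak signals of any shape and for general covariance (Theorem 3.2). It contains (1.1) and refines it to a Gumbel limit (Corollary 3.3).
3. We show that the moment conditions are sharp, apart from their boundary (Proposition 3.5).
4. We identify the minimax constant among all estimators (Theorem 3.6). None of the estimators compared in [14] attains it.

## 2 Problem Formulation and Preliminaries

Write $\mathbf X$, $\mathbf y$ and $\boldsymbol\varepsilon$ for the design matrix, the response vector and the noise vector.

**Assumption 1.** We have $\mathbf X=Z\Sigma^{1/2}$, where the entries of $Z$ are i.i.d. with mean $0$ and variance $1$. The errors are i.i.d. and independent of $Z$, with mean $0$ and variance $\sigma^2>0$. Neither law depends on $n$, and for some $s>4$ and $t>2$,
$$\mathbb E|Z_{11}|^s+\mathbb E|\varepsilon_1|^t<\infty,\qquad \frac1s+\frac1t<\frac12 .$$
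Moreover $K^{-1}I\preceq\Sigma\preceq KI$, $\|\beta_0\|_2\le K$ and $p/n\to\gamma\in(0,\infty)$.

For example, $4+\delta$ moments for both laws suffice. If the design has all moments, then $2+\delta$ moments suffice for the noise. We may and do assume $t\le s$. Put $\chi=\mathbb EZ_{11}^4-3$ and $\theta=\Sigma^{1/2}\beta_0$.

If $\gamma\ne1$, every $\lambda\in[0,\infty]$ is called *admissible*. If $\gamma=1$, we require $\lambda\ge\lambda_0$ for a fixed $\lambda_0>0$. Constants $c,C>0$ depend only on the two laws and on $s,t,K,\gamma,\lambda_0$, and $n$ is large throughout. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, $g$ for a standard normal variable and $\bar\Phi$ for its upper tail.

**Effective regularization.** Let $\Omega$ be a deterministic penalty matrix with $K^{-1}I\preceq\Omega\preceq KI$. For $0<\lambda<\infty$, let $\kappa>0$ be the unique solution of
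$$\frac\lambda\kappa+\frac1n\operatorname{tr}(I+\kappa\Omega)^{-1}=1.\tag{2.1}$$
Define
$$M=(I+\kappa\Omega)^{-1},\qquad D=1-\frac{\operatorname{tr}M^2}n,\qquad \bar u=(I-M)\theta,\qquad v^2=\frac{\sigma^2+\|\bar u\|^2}{D},$$
$$V=v^2I+\frac{\bar u\bar u^\top}{D}+\chi\operatorname{diag}(\bar u_1^2,\dots,\bar u_p^2).\tag{2.2}$$

### 2.1 Estimators

We study the generalized ridge estimator and its debiased version (compare [2, 10]):
$$\widehat\theta=\Big(\frac{Z^\top Z}n+\lambda\Omega\Big)^{-1}\frac{Z^\top\mathbf y}n,\qquad \widetilde\theta=M^{-1}\widehat\theta,\qquad \widetilde\beta=\Sigma^{-1/2}\widetilde\theta .$$
At $\lambda=0$ and $\lambda=\infty$, all quantities are defined as limits.

For $\Omega=\Sigma^{-1}$, the vector $\widehat\beta_\lambda=\Sigma^{-1/2}\widehat\theta$ is the ordinary ridge estimator, which does not use $\Sigma$. At $\lambda=0$ it is least squares if $\gamma<1$ and the minimum-norm interpolator if $\gamma>1$. At $\lambda=\infty$, $\widetilde\beta$ is the method-of-moments estimator $\Sigma^{-1}\mathbf X^\top\mathbf y/n$.

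### 2.2 Comparison criterion

For a vector $\mu$ and a positive definite matrix $\Gamma$, let $T(\mu,\Gamma)$ be the solution $x$ of
$$\Psi(x):=\sum_j\mathbb P\big(|\mu_j+\Gamma_{jj}^{1/2}g|>x\big)=\frac12 .\tag{2.3}$$
We compare estimators through this level, with $\mu$ and $\Gamma$ describing their scaled bias and variance. If the $\Gamma_{jj}$ are bounded above and below, then
$$\max\{\|\mu\|_\infty,\ c\sqrt{\log p}\}\le T(\mu,\Gamma)\le\|\mu\|_\infty+C\sqrt{\log p}.\tag{2.4}$$
Also $T(0,I)\sim\sqrt{2\log p}$.

## 3 Theoretical Analysis

### 3.1 Gaussian Approximation

**Theorem 3.1 (Joint law of all coordinates).** *Under Assumption 1, let $\lambda$ be admissible. Let $A$ be a deterministic $p\times p$ matrix with $\|A\|\le K$ whose rows have norm at least $1/K$. Then*
$$\sup_{\mathcal R}\Big|\mathbb P\big(\sqrt n\,A(\widetilde\theta-\theta)\in\mathcal R\big)-\mathbb P\big(\mathcal N(0,AVA^\top)\in\mathcal R\big)\Big|\le Cn^{-c},$$
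*where $\mathcal R$ ranges over products of intervals. The constants do not depend on $\lambda$, $\Omega$, $\Sigma$, $\beta_0$ or $A$.*

**Proof technique.** The proof in [14] deletes columns of the design, which uses their independence. We delete rows. The normal equations then express $\widetilde\theta-\theta$ exactly as a sum of $n$ terms, each nearly centered given the other observations. This permits a Slepian–Stein interpolation in the style of [4, 17], even though the terms are dependent. Leave-one-out analysis in this regime was developed in [8].

### 3.2 Strong and Weak Signals

For the ordinary ridge estimator, put
$$\mu=-\sqrt n\,\kappa(\Sigma+\kappa I)^{-1}\beta_0,\qquad A=\Sigma^{1/2}(\Sigma+\kappa I)^{-1},\qquad\Gamma^\circ=v^2AA^\top,\qquad\Gamma=AVA^\top .$$

**Theorem 3.2 (Sup-norm error for arbitrary signals).** *Under Assumption 1, fix an admissible $\lambda<\infty$ and let $T_n=T(\mu,\Gamma^\circ)$. Then*
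$$\sqrt n\,\|\widehat\beta_\lambda-\beta_0\|_\infty=T_n+O_P(1).\tag{3.1}$$
*If $T_n-\|\mu\|_\infty\to\infty$, then also*
$$\sup_x\Big|\mathbb P\big(\sqrt n\|\widehat\beta_\lambda-\beta_0\|_\infty\le x\big)-\prod_{j=1}^p\mathbb P\big(|\mu_j+\Gamma_{jj}^{1/2}g|\le x\big)\Big|\to0.\tag{3.2}$$
*Both statements hold for $\widetilde\beta$, for any $\Omega$ and any admissible $\lambda\le\infty$, with $\mu=0$ and $A=\Sigma^{-1/2}$.*

The level $T_n$ depends on the two laws only through $\sigma^2$, and it involves no correlations between coordinates. When $\|\mu\|_\infty\gg\sqrt{\log p}$, (2.4) and (3.1) give the strong-signal ridge limits in Theorem 3.1 and Corollary 3.2 of [14].

For $\Sigma=I$ and $\|\beta_0\|^2\to B$, define
$$\ell=\lim_n\frac{\kappa}{1+\kappa},\qquad\tau^2=\frac{(1-\ell)^2(\sigma^2+B\ell^2)}{1-\gamma(1-\ell)^2}.$$
For $\lambda>0$ we have $\ell=\lambda m_\gamma(-\lambda)$ and $\tau=\tau_\lambda$, by [14, Appendix E]. For $\lambda=0$ we have $\ell=(1-1/\gamma)_+$.

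**Corollary 3.3 (Multilevel signals and Gumbel limit).** *In the setting of Theorem 3.2, let $\Sigma=I$ and $\|\beta_0\|^2\to B$. Suppose the coordinates split into a fixed number of groups. Suppose group $k$ has $p^{\rho_k+o(1)}$ members, on which $|\beta_{0,j}|/r_n\to a_k<\infty$ uniformly. Then*
$$\|\widehat\beta_\lambda-\beta_0\|_\infty/r_n\xrightarrow{p}\max_k\{\ell a_k+\tau\sqrt{\rho_k}\}.$$
*If a single group $k$ attains the maximum and $\rho_k>0$, then for every real $x$,*
$$\mathbb P\Big(\frac{\sqrt{2\rho_k\log p}}{\tau}\big(\sqrt n\|\widehat\beta_\lambda-\beta_0\|_\infty-T_n\big)\le x\Big)\to\exp\big(-\tfrac12e^{-x}\big).$$

The two groups $(a,\rho)$ and $(0,1)$ give (1.1).

*Remark 1 (Ridgeless regression).* In [14], the weak-signal double descent curve is obtained by letting $\lambda\downarrow0$ after $n\to\infty$. Corollary 3.3 proves it for the interpolator itself.

*Remark 2 (The fourth cumulant).* For $\Sigma=I$ and $\beta_0=e_1$, the variance $\Gamma_{11}$ contains a term tending to $\chi\ell^2(1-\ell)^2$. Thus the $O_P(1)$ term in (3.1) can depend on the design law. Such terms are known for finitely many resolvent entries [16].

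**Uniform confidence intervals.** Suppose $\Sigma$ is known, and take $\Omega=I$, so that $M=mI$ for a scalar $m$. Using moment estimators as in [6, 14], set
$$\widehat B=\frac{\sum_{i\ne k}Y_iY_kX_i^\top\Sigma^{-1}X_k}{n(n-1)},\qquad\widehat v^2=\frac{\big(\|\mathbf y\|^2/n-\widehat B+(1-m)^2\widehat B\big)_+}{D}.$$

**Corollary 3.4.** *Under Assumption 1, fix an admissible $\lambda$ and $\alpha\in(0,1)$. Let $x_\alpha$ solve $\mathbb P(|g|\le x_\alpha)^p=1-\alpha$. Then the probability that all $p$ intervals*
$$\widetilde\beta_j\pm\widehat v\,x_\alpha\sqrt{(\Sigma^{-1})_{jj}/n}$$
*cover their coordinates tends to $1-\alpha$.*

### 3.3 Heavy-Tailed Regime

Call a symmetric variable *Pareto with index $s$* if its absolute value has tail $(x/x_0)^{-s}$ for $x\ge x_0$. It has all moments of order less than $s$.

**Proposition 3.5 (Sharpness).** *Let $\Sigma=I$, $\beta_0=0$ and $p/n\to\gamma$, and fix $0<\lambda<\infty$. Let $Z_{11}$ be Pareto with index $s>2$ and variance $1$.*

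*(i) If the noise is Pareto with index $t>2$ and $0<a<1/s+1/t-1/2$, then*
$$\liminf_n\mathbb P\big(\sqrt n\|\widehat\beta_\lambda\|_\infty\ge n^a\big)\ge1/4 .$$

*(ii) If $s<4$, the noise is Gaussian and $\lambda\ge1$, then for some $c_\gamma>0$ depending only on $\gamma$,*
$$\liminf_n\mathbb P\Big(\|\widehat\beta_\lambda\|_\infty/r_n\ge c_\gamma\sigma\sqrt{(4-s)/\lambda}\Big)\ge1/8 .$$

In case (i) even the rate $r_n$ is wrong. In case (ii) the constant in (1.1) is $\tau_\lambda\le\sigma/\lambda$, so (1.1) fails for all large fixed $\lambda$.

### 3.4 Comparison with All Estimators

Fix $B>0$ and let $\Theta=\{\beta:\beta^\top\Sigma\beta\le B\}$. Let $v_*>0$ solve
$$v_*^2=\sigma^2+\frac{\gamma Bv_*^2}{B+\gamma v_*^2}.\tag{3.3}$$
Put $w_n=T(0,\Sigma^{-1})/\sqrt n$, so that $w_n\sim r_n$ when $\Sigma=I$. Let $\widetilde\beta_*$ be the debiased estimator with $\Omega=I$ and $\lambda=\lambda_*:=\gamma\sigma^2/B$.

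**Theorem 3.6 (Minimax constant).** *Under Assumption 1, for every $\eta\in(0,1)$,*
$$\sup_{\beta_0\in\Theta}\mathbb P\big(\|\widetilde\beta_*-\beta_0\|_\infty>(1+\eta)v_*w_n\big)\to0 .$$
*If the noise is Gaussian, then also*
$$\inf_{\check\beta}\sup_{\beta_0\in\Theta}\mathbb P\big(\|\check\beta-\beta_0\|_\infty>(1-\eta)v_*w_n\big)\to1,$$
*where the infimum is over all estimators, which may use $\Sigma$, $B$, $\sigma$ and the design law.*

Equation (3.3) gives $v_*^2<\sigma^2+B$, and also $v_*^2<\sigma^2/(1-\gamma)$ when $\gamma<1$. Thus the method of moments and least squares are strictly suboptimal. For $(\gamma,B,\sigma)=(0.5,1.2,1)$, their constants are $1.483$ and $1.414$, while $v_*\approx1.205$. For the null estimator, and for ridge with $\ell>0$, the worst-case error in the isotropic model does not tend to zero.

## 4 Conclusion

The $\ell_\infty$ error of ridge regression is governed by the one-dimensional equation (2.3), under moment conditions that cannot be lowered. We have not optimized the exponent in Theorem 3.1. The behavior on the moment boundary, and the exact limit when $s<4$, remain open. Corollary 3.4 and Theorem 3.6 use the covariance, and some such knowledge is necessary: for $\gamma>1$ and unknown $\Sigma$, even one contrast cannot be estimated at the root-$n$ rate [15].

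## A Proof of Theorem 3.1

We assume $n^{-2}\le\lambda<\infty$ until Section A.3. All lemmas are proved in Appendix E.

### A.1 Leave-one-out identities and auxiliary lemmas

Let $z_i^\top$ be the rows of $Z$. Let $\mathcal F_i$ be generated by all pairs $(z_k,\varepsilon_k)$ with $k\ne i$, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. Put
$$\Lambda=\lambda\Omega,\qquad b=\lambda/\kappa,\qquad\vartheta=\frac b{\lambda+b},\qquad u=\theta-\widehat\theta,$$
$$G=(Z^\top Z/n+\Lambda)^{-1},\qquad Q=(\lambda+b)G,\qquad\bar Q=(\lambda+b)(\Lambda+bI)^{-1}.$$
Then $M=\vartheta\bar Q$, and the spectrum of $\bar Q$ lies in $[1/K,K]$.

Define $G_i,Q_i,\widehat\theta_i,u_i$ by deleting observation $i$ and keeping the normalization $1/n$. Set
$$R_i=\bar Q^{-1}Q_i,\qquad d_i=b+\vartheta\,\frac{z_i^\top Q_iz_i}n,\qquad\zeta_i^0=z_i(\varepsilon_i+z_i^\top u_i),\qquad\zeta_i=\frac{\zeta_i^0}{d_i}.$$
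The Sherman–Morrison formula gives
$$Gz_i=\frac{\vartheta Q_iz_i}{d_i},\qquad Q_i-Q=\frac{\vartheta Q_iz_iz_i^\top Q_i}{nd_i},\qquad u_i-u=\frac{\vartheta Q_i\zeta_i}n,\tag{A.1}$$
as well as $z_i(Y_i-z_i^\top\widehat\theta)=b\zeta_i$. Now $\widetilde\theta=\widehat\theta+\Lambda\widehat\theta/b$, and $\Lambda\widehat\theta=Z^\top(\mathbf y-Z\widehat\theta)/n$. Hence
$$\sqrt n(\widetilde\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n(\zeta_i-u).\tag{A.2}$$

We use Tikhomirov's theorem [18]. If an $N\times k$ matrix has i.i.d. entries with a fixed nondegenerate law and $N/k\ge1+c$, then its smallest singular value is at least $c'\sqrt N$ with probability at least $1-e^{-c'N}$.

If $\gamma\neq1$, let $\mathcal E_i$ be the event that all $\min(n-1,p)$ singular values of $Z_{-i}$ are at least $c\sqrt n$. Let $\mathcal E$ be the intersection of these events with the corresponding event for $Z$. If $\gamma=1$, let all these events be the whole space. In both cases $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

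**Lemma 1.** *We have $D\ge c$. There is $c_0\in(0,1/4]$ such that, on $\mathcal E$,*
$$d_i\ge4c_0,\qquad\|Q\|+\|GZ^\top\|/\sqrt n\le C.$$
*The last bound holds for $Q_i$ and $G_iZ_{-i}^\top$ on $\mathcal E_i$.*

**Truncation.** Fix $q$ with $2<q<\min(3,t,s/2)$. In the estimates below we set $Q_i$, $G_i$ and $u_i$ to zero off $\mathcal E_i$, and we read $1/d_i$ as $\varphi(d_i)$, where $\varphi(d)=1/\max(d,c_0)$. This changes nothing on $\mathcal E$.

Off $\mathcal E$, the resolvents and $1/d_i\le1/b$ are bounded by $n^C$, because $\lambda\ge n^{-2}$ and $\kappa\le\lambda+Kp/n$. Also $\zeta_i$ has a polynomially bounded moment of order $\min(t,s/2)>q$. By Hölder's inequality, the truncation changes the resolvents by $O(e^{-cn})$ in every $L^r$, and changes $u_i$, $\zeta_i$ and $Q_i\zeta_i$ by $O(e^{-cn})$ in $L^q$. We omit these errors. After truncation,
$$\|Q_i\|+1/d_i\le C,\qquad\|u_i\|\le C\nu_i,\qquad\nu_i:=1+\|\boldsymbol\varepsilon_{-i}\|/\sqrt n .$$
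The variable $\nu_i$ is independent of $Z$, and $\mathbb E\nu_i^t\le C$.

We record some moment facts. For unit vectors $x,x'$ and a matrix $H$ of bounded norm, all independent of a row $z$,
$$\|x^\top z\|_{L^s}+\Big\|\sum_{k\ne l}x_kx'_lz_kz_l\Big\|_{L^s}+\frac{\operatorname{Var}(z^\top Hz)}n+\big|\operatorname{Cov}(x^\top zz^\top x',z^\top Hz)\big|\le C.\tag{A.3}$$
The first two bounds follow from Burkholder's inequality, and the last two from expanding fourth moments. The same expansion gives
$$\operatorname{Cov}(\zeta_i^0\mid\mathcal F_i)=(\sigma^2+\|u_i\|^2)I+u_iu_i^\top+\chi\operatorname{diag}(u_{ik}^2)_k.\tag{A.4}$$
The right side of (A.4) is at least $\sigma^2I$ for any vector $u_i$. Since $c\le D\le1$, it follows that $\sigma^2I\preceq V\preceq CI$.

**Lemma 2 (Resolvent estimates).** *Let $A,A'$ be deterministic, of bounded norm and with at most $p$ rows.*

1. *$\mathbb E(d_1-1)^2+\mathbb E|\mathbb E_1d_1-1|\le C/n$.*
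2. *$\mathbb E\|AHA'^\top\|_{\max}\le Cn^{-c}$ for $H=Q-\bar Q$, for $H=Q_1-\bar Q$ and for $H=Q_1^2-\bar Q^2/D$.*
3. *$\mathbb E\|A(u_1-\bar u)\|_\infty^2+\mathbb E\|A(R_1u_1-\bar u/D)\|_\infty^2+\mathbb E\big|\sigma^2+\|u_1\|^2-v^2\big|\le Cn^{-c}$.*

**Lemma 3 (Leave-one-out criterion).** *Let $W,\xi_i,\Delta_i\in\mathbb R^p$ be random vectors such that $\mathbb E_i\xi_i=0$ and $W-\Delta_i$ is $\mathcal F_i$-measurable. Put $m_i=\|\xi_i\|_\infty\vee\|\Delta_i\|_\infty$. Let $\Gamma$ be a covariance matrix with diagonal entries in $[c,C]$. Suppose that for some $\delta>0$ each of the following is at most $Cn^{-\delta}$:*

- *(a) $\mathbb E\|W-\sum_i\xi_i\|_\infty+\max_i\mathbb Em_i$;*
- *(b) $\max_i\mathbb E\|n\,\mathbb E_i[\xi_i\Delta_i^\top]-\Gamma\|_{\max}$;*
- *(c) $\sum_i\mathbb E\max_j\mathbb E_i[|\xi_{ij}|^q+|\Delta_{ij}|^q]$;*
- *(d) $\sum_i\mathbb E[m_i^2\mathbb 1\{m_i>n^{-\delta}\}]$.*

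*Then the rectangle probabilities of $W$ and $\mathcal N(0,\Gamma)$ differ by at most $Cn^{-c}$. The same holds for $\mathcal N(0,\Gamma')$ in place of $W$ whenever $\|\Gamma'-\Gamma\|_{\max}\le Cn^{-\delta}$.*

### A.2 Verification of the criterion

Take $\Gamma=AVA^\top$ and
$$W=\sqrt nA(\widetilde\theta-\theta),\qquad\xi_i=\frac{A(\zeta_i-\mathbb E_i\zeta_i)}{\sqrt n},\qquad\Delta_i=\frac{AR_i\zeta_i}{\sqrt n}.$$
By (A.1), $W-\Delta_i=\sqrt nA(M^{-1}\widehat\theta_i-\theta)$, which is $\mathcal F_i$-measurable.

**Condition (c).** By (A.3), $\mathbb E_i|x^\top\zeta_i^0|^q\le C\nu_i^q$ for every $\mathcal F_i$-measurable unit vector $x$. So (c) is at most $Cn^{1-q/2}$. This also gives $\|\mathbb E_i\zeta_i\|\le C\nu_i$.

**Condition (d).** For an $\mathcal F_i$-measurable matrix $H$ of bounded norm, write
$$H\zeta_i^0=\varepsilon_iHz_i+\Big(\sum_{k\ne l}H_{jk}u_{il}z_{ik}z_{il}\Big)_j+H\,(u_{ik}z_{ik}^2)_k .$$
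Given $\mathcal F_i$ and $\varepsilon_i$, each coordinate of the first two terms has $L^s$ norm at most $C(|\varepsilon_i|+\nu_i)$. Their sup-norm therefore has unconditional $L^t$ norm at most $Cn^{1/s}$.

The third term has Euclidean norm at most $C(\sum_ku_{ik}^2z_{ik}^4)^{1/2}$. By Minkowski's inequality in $L^{s/4}$, this has conditional $L^{s/2}$ norm at most $C\nu_i$. Hence
$$m_i\le m_i'+m_i'',\qquad\|m_i'\|_{L^t}\le Cn^{1/s-1/2},\qquad\|m_i''\|_{L^q}\le Cn^{-1/2}.\tag{A.5}$$
Since $m_i\le2\max(m_i',m_i'')$, the quantity (d) is at most
$$Cn^{\delta(t-2)}n^{t(1/s+1/t-1/2)}+Cn^{\delta(q-2)}n^{1-q/2}.$$
By Assumption 1, this is at most $Cn^{-\delta}$ for small $\delta$.

**Condition (a).** By (A.2),
$$W-\sum_i\xi_i=\frac1{\sqrt n}\sum_iA(u_i-u)+\frac1{\sqrt n}\sum_iA(\mathbb E_i\zeta_i-u_i).$$
By (A.1) and the argument for (A.5), the first term has expected sup-norm at most $Cn^{1/s-1/2}$. The same bound holds for $\mathbb Em_i$.

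For the second term, $\mathbb E_i\zeta_i=\mathbb E_i[z_iz_i^\top\varphi(d_i)]u_i$, because $\varepsilon_i$ is centered. For all $d\ge0$,
$$|\varphi(d)-1+(d-1)|\le C\min\{|d-1|,|d-1|^2\}\le C|d-1|^{2-4/s}.$$
Put $\varrho_i=\mathbb E_i(d_i-1)^2$. Apply the covariance bound in (A.3) to the linear term in $d_i-1$. Apply Hölder's inequality with exponents $s/2$ and $s/(s-2)$ to the remainder. This gives
$$\big\|\mathbb E_i[z_iz_i^\top\varphi(d_i)]-I\big\|\le|\mathbb E_id_i-1|+C/n+C\varrho_i^{1-2/s}.$$
The right side is independent of $\nu_i$. By Lemma 2(1) and Jensen's inequality, its mean is at most $Cn^{2/s-1}$. So the second term has expected norm at most $Cn^{2/s-1/2}$, which is polynomially small because $s>4$.

**Condition (b).** We have
$$n\,\mathbb E_i[\xi_i\Delta_i^\top]=A\operatorname{Cov}(\zeta_i\mid\mathcal F_i)R_i^\top A^\top.$$
Define $r$ by $1/q+1/r=1/2$. Then $|\varphi(d)-1|^r\le C(d-1)^2$. By Hölder's inequality, for unit $x$,
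$$\big(\mathbb E_i|x^\top(\zeta_i-\zeta_i^0)|^2\big)^{1/2}\le C\nu_i\varrho_i^{1/r}.$$
Thus replacing $\zeta_i$ by $\zeta_i^0$ costs at most $C\,\mathbb E[\nu_i^2\varrho_i^{1/r}]\le Cn^{-1/r}$. By (A.4), what remains is
$$(\sigma^2+\|u_i\|^2)AR_i^\top A^\top+(Au_i)(AR_iu_i)^\top+\chi A\operatorname{diag}(u_{ik}^2)R_i^\top A^\top .$$
Note that $R_i^\top-I=(Q_i-\bar Q)\bar Q^{-1}$ and $\|\operatorname{diag}(u_{ik}^2-\bar u_k^2)\|\le C\nu_i\|u_i-\bar u\|_\infty$. By Lemma 2 and the Cauchy–Schwarz inequality, the three terms are within $Cn^{-c}$, in expected max-norm, of
$$v^2AA^\top,\qquad(A\bar u)(A\bar u)^\top/D,\qquad\chi A\operatorname{diag}(\bar u_k^2)A^\top .$$
These sum to $\Gamma$. Lemma 3 now proves the theorem for $n^{-2}\le\lambda<\infty$.

### A.3 The endpoints

The bound is uniform in $\lambda$, and the Gaussian law gives no mass to boundaries of rectangles. So $\lambda=\infty$ follows by taking a limit at fixed $n$.

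Now let $\gamma\ne1$ and $0\le\lambda<n^{-2}$. With $\widetilde Z=Z\Omega^{-1/2}/\sqrt n$, we have
$$GZ^\top/\sqrt n=\Omega^{-1/2}(\widetilde Z^\top\widetilde Z+\lambda I)^{-1}\widetilde Z^\top .\tag{A.6}$$
On $\mathcal E$, the nonzero singular values of $\widetilde Z$ are at least $c$. So $\widehat\theta$ and its derivative in $\lambda$ have norm at most $C\|\mathbf y\|/\sqrt n$. Differentiating (2.1) gives $d\kappa/d\lambda=1/D\le C$.

Hence moving $\lambda$ to $n^{-2}$ changes $V$ by $O(n^{-2})$. On $\mathcal E$ it changes $W$ by at most $Cn^{-2}\|\mathbf y\|$, which is at most $C/n$ with probability $1-O(1/n)$. Inequality (E.3) below and the last statement of Lemma 3 absorb both changes. ∎

## B Proof of Theorem 3.2 and Its Corollaries

**Lemma 4 (Gaussian maxima).** *Let $N\sim\mathcal N(0,\Gamma)$, in any dimension, with $K^{-1}I\preceq\Gamma\preceq KI$.*

1. *There is a function $\omega(L)$, depending only on $K$ and tending to zero as $L\to\infty$, with the following property. If each interval $I_j$ contains $[-L\Gamma_{jj}^{1/2},L\Gamma_{jj}^{1/2}]$, then*
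$$\Big|\mathbb P\Big(N\in\prod_jI_j\Big)-\prod_j\mathbb P(N_j\in I_j)\Big|\le\omega(L).$$
2. *The variables $\|\mu+N\|_\infty-T(\mu,\Gamma)$ are tight, uniformly in $\mu$, $\Gamma$ and the dimension.*

**Proof of Theorem 3.2.** For both estimators, $\sqrt n$ times the error equals $\mu+\sqrt nA(\widetilde\theta-\theta)$. By Theorem 3.1 we may replace it by $\mu+\mathcal N(0,\Gamma)$. Both $\Gamma$ and $\Gamma^\circ$ have spectrum in $[c,C]$.

By (2.2), we can write $\Gamma+\Gamma_-=\Gamma^\circ+\Gamma_+$, where $\Gamma_\pm\succeq0$ have bounded trace. Adding an independent $\mathcal N(0,\Gamma_\pm)$ vector changes a sup-norm by $O_P(1)$. So Lemma 4(2), applied to $\Gamma^\circ$, gives (3.1).

For $x\ge\|\mu\|_\infty+CL$, Lemma 4(1) bounds the difference in (3.2) by $\omega(L)+o(1)$. For smaller $x$, both terms are bounded by their values at $\|\mu\|_\infty+CL$. There the first term tends to zero by (3.1), so the second is at most $\omega(L)+o(1)$. Let $L\to\infty$. ∎

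**Proof of Corollary 3.3.** Here $\Gamma^\circ_{jj}\to\tau^2$, and $\Gamma_{jj}=\Gamma_{jj}^\circ+O(r_n^2)$ uniformly in $j$. Let $L_*$ be the stated maximum, and consider $\Psi(y\sqrt{2\log p})$.

If $y>\ell a_k$, group $k$ contributes $p^{\rho_k-(y-\ell a_k)^2/\tau^2+o(1)}$. If $y<\ell a_k$, it contributes at least $1-o(1)$. Hence $T_n/\sqrt{2\log p}\to L_*$, and (3.1) gives the first claim.

Under the additional hypothesis, $L_*>\ell a_l$ for every group $l$, so (3.2) applies. At levels $T_n+O(1)$, the other groups contribute $O(p^{-c})$ in total. So do the tails of group $k$ on the side opposite to $\mu_j$, if $\ell a_k>0$.

Every remaining Gaussian tail has argument $(1+o(1))\sqrt{2\rho_k\log p}$. Raise the level by $\tau x/\sqrt{2\rho_k\log p}$ and replace $\Gamma_{jj}^\circ$ by $\Gamma_{jj}$. By Mills' ratio, this multiplies each of these tails by $e^{-x}(1+o(1))$. Their sum therefore tends to $e^{-x}/2$, while the largest tends to zero. Now apply (3.2). ∎

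**Proof of Corollary 3.4.** The vectors $Y_iz_i$ have mean $\theta$, and their covariance has bounded norm by (A.4) with $u_i=\theta$. Hence $\widehat B$ is unbiased for $\|\theta\|^2$, with variance $O(1/n+p/n^2)$. The von Bahr–Esseen inequality gives $\|\mathbf y\|^2/n=\sigma^2+\|\theta\|^2+O_P(n^{-c})$. So $\widehat v=v+O_P(n^{-c})$.

Apply Theorem 3.1 to $\Sigma^{-1/2}$ with its rows normalized. By (E.3) we may replace $\widehat v$ by $v$. By Lemma 4(1), the coverage is then
$$\prod_j\mathbb P\big((v^2+\delta_j)^{1/2}|g|\le vx_\alpha\big)+o(1),\qquad\text{where }\sum_j|\delta_j|\le C.$$
Here $x_\alpha\sim\sqrt{2\log p}$. At most $C\log^2p$ indices have $|\delta_j|>1/\log^2p$, and each has exceedance probability $O(p^{-c})$. Every other index has exceedance probability $(1+o(1))\mathbb P(|g|>x_\alpha)$, uniformly. So the product tends to $1-\alpha$. ∎

## C Proof of Proposition 3.5

Condition on the absolute values of all entries of $Z$ and $\boldsymbol\varepsilon$, and let $(i,k)$ be chosen as a function of them. Put $c_{ik}=n^{-1}\sum_{l\ne i}Z_{lk}^2$. Then $(G_i)_{kk}\ge1/(G_i^{-1})_{kk}=1/(\lambda+c_{ik})$.

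The sign of $Z_{ik}$ is uniform, so $|(G_iz_i)_k|\ge(G_i)_{kk}|Z_{ik}|$ with probability at least $1/2$. Given $Z$, the sign of $\varepsilon_i$ is uniform, so $|\widehat\beta_{\lambda,k}|\ge|\varepsilon_i||(Gz_i)_k|/n$ with probability at least $1/2$. Finally, $Gz_i=G_iz_i/(1+z_i^\top G_iz_i/n)$. Thus, with conditional probability at least $1/4$,
$$\|\widehat\beta_\lambda\|_\infty\ge\frac{|\varepsilon_i||Z_{ik}|}{n(\lambda+c_{ik})\big(1+\|z_i\|^2/(n\lambda)\big)}.\tag{C.1}$$

(i) Let $i$ maximize $|\varepsilon_i|$, and then let $k$ maximize $|Z_{ik}|$. The numerator is $n^{1/t+1/s+o_P(1)}$. By independence, $c_{ik}\to1$ and $\|z_i\|^2/n\to\gamma$ in probability. The claim follows.

(ii) Put $a=1-s/4$. With probability tending to one, $n^{1-a+o(1)}$ rows have $|\varepsilon_i|\ge\sigma\sqrt{2a\log n}$. Scan the entries of these rows, and stop at the first with $\sqrt{n\lambda}\le|Z_{ik}|\le2\sqrt{n\lambda}$. The number of such entries is binomial with mean $n^{2-a-s/2+o(1)}=n^{a+o(1)}$. So the scan succeeds with probability tending to one.

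Given the stopping position, every other entry is either unconditioned or conditioned on an event of probability $1-o(1)$. Its second moment is therefore at most $2$. By Markov's inequality, $c_{ik}\le8$ and $\sum_{l\ne k}Z_{il}^2\le8p$ both hold with probability at least $1/2$. In that case the right side of (C.1) is at least
$$\frac{\sigma\sqrt{a/\lambda}}{9(5+8p/n)}\sqrt{\frac{2\log n}n},$$
which proves (ii).

The bound $\tau_\lambda\le\sigma/\lambda$ quoted after the proposition follows from $\|M\|\le1/\kappa$, $D\ge\lambda/\kappa$ and $\kappa\ge\lambda$. ∎

## D Proof of Theorem 3.6

Let $b(\lambda)$ be the positive root of $b+\gamma b/(\lambda+b)=1$. By (3.3), $b(\lambda_*)=\sigma^2/v_*^2$.

**Upper bound.** For $\widetilde\beta_*$ we have $M=(m+o(1))I$, where $m=B/(B+\gamma v_*^2)$. Equation (3.3) is equivalent to
$$\sigma^2+B(1-m)^2+\gamma m^2v_*^2=v_*^2.$$
Hence $v^2\le v_*^2+o(1)$ uniformly on $\Theta$. Along every sequence in $\Theta$, Theorem 3.2 gives the error $vw_n+O_P(n^{-1/2})$. Since $\sqrt nw_n\to\infty$, the claim follows.

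**Lower bound.** As in [7] we use a Gaussian prior, but we make it nearly flat on a small subspace. Let $J$ index the $\lceil p/\log p\rceil$ largest diagonal entries of $\Sigma^{-1}$. Let $P$ be the orthogonal projection onto the span of $\{\Sigma^{-1/2}e_j:j\in J\}$. Fix $\lambda>\lambda_*$ and $h>0$, and take
$$\Lambda=\lambda(I-P)+hP,\qquad\theta\sim\mathcal N(0,\sigma^2\Lambda^{-1}/n).$$
Since $\operatorname{rank}P=o(n)$, we have $\|\theta\|^2\to\gamma\sigma^2/\lambda<B$ in probability. So the prior mass of $\Theta$ tends to one. For the same reason, the constant $b$ associated with $\Lambda$ tends to $b(\lambda)$.

The posterior of $\sqrt n(\beta_{0,j})_{j\in J}$ is Gaussian with covariance $\widehat\Gamma=\sigma^2(\Sigma^{-1/2}G\Sigma^{-1/2})_{JJ}$. Anderson's inequality [1] says that a centered Gaussian law gives a symmetric convex set at least as much mass as any translate of it. So for every estimator, under the prior,
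$$\mathbb P\big(\sqrt n\|\check\beta-\beta_0\|_\infty\le x\big)\le\mathbb E\,\mathbb P\big(\|\mathcal N(0,\widehat\Gamma)\|_\infty\le x\mid Z\big).$$
On the range of $P$, the matrix $(\Lambda+bI)^{-1}$ acts as $1/(h+b)$. By Lemma 2(2), with probability tending to one,
$$\Big\|\widehat\Gamma-\frac{\sigma^2}{h+b}(\Sigma^{-1})_{JJ}\Big\|_{\max}\le n^{-c}.$$
By Lemmas 3 and 4(2), the Gaussian sup-norm above is therefore $\sigma T_J/\sqrt{h+b}+O_P(1)$, where $T_J=T(0,(\Sigma^{-1})_{JJ})$.

By the choice of $J$, the terms of (2.3) indexed by $J$ sum to at least $1/(2\log p)$ at the level $\sqrt nw_n$. Inequality (E.4) below then gives
$$T_J\ge\sqrt nw_n-\sqrt{2K\log\log p}=(1-o(1))\sqrt nw_n .$$
Finally, choose $h$ small and $\lambda$ close to $\lambda_*$, so that $\sigma/\sqrt{h+b(\lambda)}>(1-\eta)v_*$. ∎

## E Proof of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Take $\lambda_0=1$ if $\gamma\ne1$. Equation (2.1) gives
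$$\lambda\le\kappa\le\lambda+Kp/n,\qquad b=1-\frac{\operatorname{tr}M}n,\qquad D=b+\frac{\operatorname{tr}M(I-M)}n.$$
We always have $d_i\ge b$ and $\|Q\|\vee\|Q_i\|\le K(1+1/\kappa)$. The bounds on $GZ^\top$ and $G_iZ_{-i}^\top$ follow from (A.6). For the other bounds there are three cases.

If $\lambda\ge\lambda_0$, then $b\ge c$ and $\kappa\ge c$, and all claims follow.

If $\lambda<1$ and $\gamma<1$, then $b\ge1-p/n\ge c$. The singular value bounds give $\|G\|\le C$ on $\mathcal E$ and $\|G_i\|\le C$ on $\mathcal E_i$.

If $\lambda<1$ and $\gamma>1$, then $1\ge\operatorname{tr}M/n\ge(p/n)/(1+K\kappa)$. So $c\le\kappa\le C$. This bounds $Q$ and $Q_i$, and it gives $D\ge c$. On $\mathcal E$,
$$b/d_i=1-z_i^\top Gz_i/n=\lambda\big[(\widetilde Z\widetilde Z^\top+\lambda I)^{-1}\big]_{ii}\le C\lambda,$$
so $d_i\ge1/(C\kappa)\ge c$. ∎

### E.2 Proof of Lemma 2

Deterministic equivalents of this kind are classical under stronger moment assumptions [9, 12]. We need them for $p^2$ entries at once with only $s$ moments.

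**Step 1: the mean, and part 1.** For deterministic $H$ of bounded norm and $k\in\{1,2\}$, we claim that
$$\operatorname{Var}(z_1^\top HQ_1^kz_1/n)\le C/n.\tag{E.1}$$
The conditional variance is bounded by (A.3). The conditional mean is $\operatorname{tr}(HQ_1^k)/n$. Outside an exponentially unlikely event, resampling one row changes $Q_1^k$ by a matrix of bounded norm and rank at most $4$. The Efron–Stein inequality gives (E.1).

Let $\bar d=\mathbb Ed_1\in[2c_0,C]$, and put $b'=b/\bar d$ and $Q'=(\lambda+b)(\Lambda+b'I)^{-1}$. Then $\|Q'\|\le C$. Take expectations in $G\Lambda+n^{-1}\sum_iGz_iz_i^\top=I$ and use (A.1). This gives
$$\mathbb EQ=Q'+\vartheta\,\mathsf E\,Q',\qquad\mathsf E=\frac{\mathbb E(Q-Q_1)}{\bar d}+\mathbb E\big[Q_1z_1z_1^\top(\varphi(\bar d)-\varphi(d_1))\big].$$
By (A.1), $\|\mathbb E(Q-Q_1)\|\le C/n$. By (E.1) and a second-order expansion of $\varphi$ at $\bar d$, the variable $\varphi(\bar d)-\varphi(d_1)$ has mean $O(1/n)$ and variance $O(1/n)$. The Cauchy–Schwarz inequality, with (A.3) and (E.1), gives
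$$\|\mathsf E\|\le Cn^{-1/2},\qquad|\operatorname{tr}(\mathsf EQ')|/n\le C/n .$$

Let $F(x)=x+n^{-1}\operatorname{tr}[x(\Lambda+xI)^{-1}]$, so that $F(b)=1$. Then
$$\bar d=b+\vartheta\,\mathbb E\operatorname{tr}Q_1/n=\bar d\,F(b')+O(1/n).$$
The function $xF'(x)=x+n^{-1}\operatorname{tr}[x\Lambda(\Lambda+xI)^{-2}]$ equals $D$ at $x=b$. It is at least $cD$ between $b$ and $b'$, since $b'\asymp b$. Hence $|\log\bar d|=|\log(b'/b)|\le C/n$. We conclude that
$$\bar d=1+O(1/n),\qquad\|\mathbb EQ-\bar Q\|\le Cn^{-1/2}.\tag{E.2}$$

Next, $\operatorname{tr}Q_i-\operatorname{tr}Q=\vartheta\varphi(d_i)z_i^\top Q_i^2z_i/n$ has variance $O(1/n)$ by (E.1). Since $Q_i$ does not depend on row $i$, the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}Q)\le C$. Also $|\operatorname{tr}Q_1-\operatorname{tr}Q|\le C$ on $\mathcal E$. Therefore $\operatorname{Var}(\mathbb E_1d_1)\le C/n^2$. Together with (E.1) and (E.2), this proves part 1.

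**Step 2: one resolvent.** Put $\Xi_i=A(Q_i-Q)A'^\top$. By (A.1), $\Xi_i=(Ax_i)(A'x_i)^\top$, where
$$x_i=\Big(\frac{\vartheta}{nd_i}\Big)^{1/2}Q_iz_i,\qquad\|x_i\|^2\le\|Q_i\|\le C.$$
Thus $\|A'x_i\|_s\le\|A'x_i\|\le C$, and (A.3) gives
$$\mathbb E\sum_{j,k}|(\Xi_i)_{jk}|^s\le C\,\mathbb E\|Ax_i\|_s^s\le Cn^{1-s/2},\qquad\mathbb E_i(\Xi_i)_{jk}^2\le C/n^2 .$$

Reveal the rows one at a time. Then $A(Q-\mathbb EQ)A'^\top$ is the sum of the martingale differences $-(\mathbb E[\Xi_i\mid z_1,\dots,z_i]-\mathbb E[\Xi_i\mid z_1,\dots,z_{i-1}])$. Apply the Burkholder–Rosenthal inequality to each entry and sum over entries. This gives
$$\mathbb E\|A(Q-\mathbb EQ)A'^\top\|_{\max}^s\le C\big(p^2n^{-s/2}+n\cdot n^{1-s/2}\big)\le Cn^{2-s/2}.$$
Since $s>4$, this bound and (E.2) prove the claim for $Q$. The bound on $\Xi_1$ transfers it to $Q_1$.

**Step 3: two resolvents.** As in [11], we perturb the penalty. For $0<h\le1$, let $\Lambda_h=\Lambda+h(\lambda+b)I$. This has the form $\lambda_h\Omega_h$, where $\lambda_h=\lambda+h(\lambda+b)$ is admissible and $\Omega_h$ obeys the same bounds as $\Omega$.

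Let $b_h,M_h$ be the associated quantities, and define $x$ by $\lambda_h+b_h=(\lambda+b)(1+x)$. Subtract the identity $1/b=1+n^{-1}\operatorname{tr}(\Lambda+bI)^{-1}$ from its analogue for $\Lambda_h$. This yields
$$x-h=x\operatorname{tr}(MM_h)/n .$$
By the Cauchy–Schwarz inequality and Lemma 1, $\operatorname{tr}(MM_h)/n\le1-c$. So $0<x\le Ch$. Then
$$M_h=(\vartheta+x-h)(\bar Q^{-1}+xI)^{-1}=M+O(h),$$
and therefore $x=h/D+O(h^2)$.

Step 2 applied to $\Lambda_h$ bounds $H=(Q_1^{-1}+hI)^{-1}-(\bar Q^{-1}+xI)^{-1}$. On $\mathcal E_1$, in operator norm,
$$Q_1-(Q_1^{-1}+hI)^{-1}=hQ_1^2+O(h^2),\qquad\bar Q-(\bar Q^{-1}+xI)^{-1}=h\bar Q^2/D+O(h^2).$$
So the error for $Q_1^2-\bar Q^2/D$ is at most $C(n^{-c}/h+h)$. Taking $h=n^{-c/2}$ completes part 2. The errors involving $Q_1$ are bounded, so their second moments are polynomially small too.

**Step 4: part 3.** Write
$$u_1=Q_1\theta'-w,\qquad\theta'=\frac{\Lambda\theta}{\lambda+b},\qquad w=\frac{U\boldsymbol\varepsilon_{-1}}{\sqrt n},\qquad U=\frac{G_1Z_{-1}^\top}{\sqrt n}.$$
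Here $\|\theta'\|+\|U\|\le C$ and $\bar Q\theta'=\bar u$. Let $H$ have bounded norm and depend only on $Z$. Each coordinate of $Hw$ has $L^t$ norm at most $Cn^{-1/2}$, so $\mathbb E\|Hw\|_\infty^2\le Cn^{2/t-1}$. The first two bounds now follow from part 2 and the identities
$$u_1-\bar u=(Q_1-\bar Q)\theta'-w,\qquad R_1u_1-\bar u/D=\bar Q^{-1}(Q_1^2-\bar Q^2/D)\theta'-R_1w .$$

For the third bound, write $\approx$ for equality up to $Cn^{-c}$ in $L^1$. Part 2 gives $\|Q_1\theta'\|^2\approx\|\bar u\|^2/D$. The cross term $w^\top Q_1\theta'$ is centered with variance $O(1/n)$.

Next, $\|w\|^2\approx\sigma^2\operatorname{tr}(UU^\top)/n$. Indeed, the off-diagonal part of this quadratic form has variance $O(1/n)$. The von Bahr–Esseen inequality in $L^{\min(t/2,2)}$ handles the diagonal part.

On $\mathcal E$, the matrices $UU^\top=G_1-G_1\Lambda G_1$ and $GZ^\top ZG/n=G-G\Lambda G$ have bounded norm and differ by rank at most $3$. By (A.1), (A.3) and parts 1 and 2,
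$$\frac{\operatorname{tr}UU^\top}n\approx\frac1n\sum_i\frac{\vartheta^2z_i^\top Q_i^2z_i}{nd_i^2}\approx\frac{\vartheta^2\operatorname{tr}\bar Q^2}{nD}=\frac1D-1 .$$
Therefore $\sigma^2+\|u_1\|^2\approx(\sigma^2+\|\bar u\|^2)/D=v^2$. ∎

### E.3 Proof of Lemma 3

Let $N\sim\mathcal N(0,\Gamma)$ be independent of everything else. Nazarov's inequality [5, Lemma A.1], applied to $(N,-N)$, says that moving each face of a rectangle by at most $h$ changes its probability by at most
$$Ch\sqrt{\log p}.\tag{E.3}$$

We smooth as in [4]. Let $\varpi=n^{\delta/4}$ and $\mathcal R=\prod_j[l_j,l_j']$. Let $f_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and equal to $0$ on $[2,\infty)$. Set
$$f(x)=f_0\Big(\frac1{2p}\sum_j\big(e^{\varpi(x_j-l_j')}+e^{\varpi(l_j-x_j)}\big)\Big).$$
Then $f=1$ on $\mathcal R$, and $f=0$ at sup-distance at least $\log(4p)/\varpi$ from $\mathcal R$. A shift of sup-norm at most $1/\varpi$ changes each exponential by a factor of at most $e$. The derivatives of $f$ vanish when the argument of $f_0$ exceeds $2$. Hence, for $k\le3$ and all $x$,
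$$\sum_{j_1,\dots,j_k}\ \sup_{\|y\|_\infty\le1/\varpi}|\partial_{j_1}\cdots\partial_{j_k}f(x+y)|\le C\varpi^k .$$

For $0<a<1$, put $W^a=\sqrt aW+\sqrt{1-a}N$ and $W_i^a=W^a-\sqrt a\Delta_i$. Gaussian integration by parts gives
$$2\frac{d}{da}\mathbb Ef(W^a)=a^{-1/2}\mathbb E[W^\top\nabla f(W^a)]-\mathbb E\langle\Gamma,\nabla^2f(W^a)\rangle .$$
By (a), replacing $W^\top$ by $\sum_i\xi_i^\top$ costs at most $Ca^{-1/2}\varpi n^{-\delta}$. Since $\mathbb E[\xi_i^\top\nabla f(W_i^a)]=0$, we have
$$a^{-1/2}\mathbb E[\xi_i^\top\nabla f(W^a)]=\mathbb E\big\langle\mathbb E_i[\xi_i\Delta_i^\top],\nabla^2f(W_i^a)\big\rangle+\mathbb E\,\mathrm{rem}_i,$$
where $\mathrm{rem}_i$ is the Taylor remainder.

On $\{m_i>n^{-\delta}\}$, we have $|\mathrm{rem}_i|\le C\varpi^2m_i^2$. On the complement, $m_i\le1/\varpi\le1$, and
$$|\xi_{ij}\Delta_{ik}\Delta_{il}|\le|\xi_{ij}|^q+|\Delta_{ik}|^q+|\Delta_{il}|^q.$$
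There we bound the third derivatives by their local suprema around $W_i^a$, which are measurable with respect to $\mathcal F_i$ and $N$. Conditions (c) and (d) give $\sum_i\mathbb E|\mathrm{rem}_i|\le C\varpi^3n^{-\delta}$.

By (b), we may replace $\mathbb E_i[\xi_i\Delta_i^\top]$ by $\Gamma/n$ at total cost $C\varpi^2n^{-\delta}$. By (a), we may then replace $W_i^a$ by $W^a$ at total cost $C\varpi^3n^{-\delta}$. The main terms cancel.

Integrating over $a$ gives $|\mathbb Ef(W)-\mathbb Ef(N)|\le Cn^{-\delta/4}$. Apply this to $\mathcal R$ and to $\mathcal R$ shrunk by $\log(4p)/\varpi$, and use (E.3). For $W\sim\mathcal N(0,\Gamma')$, the same interpolation gives $|\mathbb Ef(W)-\mathbb Ef(N)|\le C\varpi^2\|\Gamma'-\Gamma\|_{\max}$, and we conclude in the same way. ∎

### E.4 Proof of Lemma 4

We use the normal comparison method [13]. For centered coordinates of equal variance, a Gumbel limit under a bounded spectrum appears in [3].

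**Part 1.** The correlations satisfy $|\rho_{jk}|\le1-K^{-2}$ for $j\ne k$, and $\sum_k\rho_{jk}^2\le K^4$. Let $x_j\ge L$ be the standardized distance from $0$ to the nearer endpoint of $I_j$. Put $\psi_j=e^{-x_j^2/2}$ and $\pi_j=\mathbb P(N_j\notin I_j)\ge\bar\Phi(x_j)$. Order the indices so that $\psi_j$ is nonincreasing.

Suppose first that $\sum_j\pi_j\le L+1$. For every fixed $r>1$,
$$\sum_j\psi_j^r\le(L+1)\sup_{x\ge L}\frac{e^{-rx^2/2}}{\bar\Phi(x)}\to0\qquad(L\to\infty).$$

Interpolate linearly between the correlation matrix and the identity. The derivative of the rectangle probability with respect to one correlation is bounded by the sum of the corresponding bivariate density over four corners. So the difference in question is at most
$$C\sum_{j<k}|\rho_{jk}|(\psi_j\psi_k)^{1/(1+|\rho_{jk}|)}.$$
Each $j$ has at most $16K^4$ partners with $|\rho_{jk}|>1/4$. These pairs contribute at most $C\sum_j\psi_j^{2/(2-K^{-2})}$.

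For the other pairs, $(\psi_j\psi_k)^{4/5}\le\psi_j^{16/15}\psi_k^{8/15}$. By the Cauchy–Schwarz inequality in $k$, they contribute at most $C(\sum_j\psi_j^{16/15})^{3/2}$. Both contributions tend to zero as $L\to\infty$.

If $\sum_j\pi_j>L+1$, keep a subset of indices whose $\pi_j$ sum to a number in $[L,L+1]$. By the first case, both probabilities are at most $e^{-L}$ plus a quantity tending to zero.

**Part 2.** For $x,h\ge0$ we have $\bar\Phi(x+h)\le e^{-h^2/2}\bar\Phi(x)$. Hence
$$\Psi(x+h)\le e^{-h^2/(2K)}\Psi(x)\qquad\text{for }x\ge\|\mu\|_\infty.\tag{E.4}$$
Write $T=T(\mu,\Gamma)\ge\|\mu\|_\infty$. A union bound gives $\mathbb P(\|\mu+N\|_\infty>T+h)\le e^{-h^2/(2K)}$.

If $T\le\|\mu\|_\infty+2h$, the coordinate with the largest $|\mu_j|$ gives
$$\mathbb P(\|\mu+N\|_\infty\le T-3h)\le\bar\Phi(h/\sqrt K).$$
Otherwise, part 1 and (E.4) give
$$\mathbb P(\|\mu+N\|_\infty\le T-h)\le e^{-\Psi(T-h)}+\omega(h/\sqrt K)\le\exp\big(-\tfrac12e^{h^2/(2K)}\big)+\omega(h/\sqrt K).$$
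All three bounds tend to zero as $h\to\infty$. ∎
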